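# Exact Loss of Derivatives in Rapid Stabilization of Multilayer Timoshenko Beams with Critical Anti-Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constant-coefficient $N$-layer Timoshenko composite beams in which the tip anti-damping of some layer takes the critical value excluded by existing designs. A matrix attached to the tip defines an index $d$, which vanishes exactly when no layer is critical. If $d\ge1$, there is an initial state that has $r$ derivatives beyond finite energy for every $r<d$, yet no input keeps its energy finite. If $d$ is finite, then $d$ extra derivatives and the usual compatibility conditions suffice: a finite-dimensional controller that measures only the actuated end achieves any prescribed decay rate. For the tip condition of Chen, Vazquez, Qiao and Krstic we compute $d$, which is at most $2$ for every $N$. When the tip condition is imposed on the shear force instead, we construct $N$-layer beams with one critical layer and $d=4N-2$. Finally, for a beam with one critical layer and finite index, we move that layer's anti-damping by $\varepsilon$. The least overshoot achievable by any input is then of order $|\varepsilon|^{-1}$, $|\varepsilon|^{-3/2}$ or $\exp(\Theta(|\varepsilon|^{-1/d}))$, depending on $d$ and the sign of $\varepsilon$.

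## 1 Introduction

**Composite Beams with an Anti-Damped Tip.** Chen, Vazquez, Qiao and Krstic [1] proved that an $N$-layer Timoshenko beam with a destabilizing tip can be given any decay rate by forces and torques at the other end. Their only restriction on the tip is that no anti-damping coefficient equals the travel time $\sqrt{\beta_i/\eta_i}$ of the shear waves in its layer. They introduce it as a requirement of their change of variables. We ask whether it can be removed, what replaces their theorem at the excluded value, and how the constant in their estimate must behave near that value.

**Literature: Stabilization of Anti-Damped Strings and Beams.** Smyshlyaev and Krstic [2] stabilized an anti-damped string by backstepping, excluding the critical coefficient. For the string without anti-stiffness this is unavoidable, because the critical boundary condition forces the incident wave to vanish. Backstepping was extended to beams with one layer [3], two layers [4] and $N$ layers [1], always away from the critical value. Özer and Hansen [5] proved exact controllability of multilayer sandwich beams, and Schmidt et al. [6] gave a flatness-based design for a clamped Timoshenko beam. Neither has an anti-damped tip. The general theory surveyed by Hu and Olive [7] assumes that the uncontrolled boundary condition can be solved for the reflected waves, which fails at the critical value. We know of no stabilization result for a Timoshenko beam with a critical layer.

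**Literature: Degenerate Boundary Conditions.** That a degenerate boundary symbol causes a loss of derivatives is familiar from the theory of Hersh [8] and Kreiss [9]. Benoit [10] studied how such losses accumulate under repeated reflection. For a string with a potential, the critical tip is a time reversal of Regge's problem [11]. Lunyov and Malamud [12] studied completeness of root vectors under degenerate boundary conditions, with applications to Timoshenko beams. Our design combines three classical tools: the absorbing boundary conditions of Engquist and Majda [13], coprime factorization [14,15], and the resolvent identity behind integrated semigroups [16]. We also exchange the roles of space and time, as in [17].

**Contribution.** We prove three results.

- First, we define an index $d$ and show that it is the exact number of extra derivatives needed for rapid stabilization. Fewer than $d$ do not suffice for any input. For finite $d$, compatible states with $d$ extra derivatives are stabilized at any rate by finite-dimensional collocated output feedback. In particular, the restriction in [1] is necessary for the conclusion reached there.
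- Second, we compute the index. For the model of [1] it is $0$, $1$ or $2$, whatever the number of layers. If the tip condition acts on the shear force, which changes one sign, the index can be $4N-2$ although only one layer is critical.
- Third, near a beam with one critical layer and finite index, we determine the least overshoot over all inputs. We find its order when it is polynomial, and its exact leading exponent otherwise.

Section 2 states the problem and Section 3 the main result. Section 4 constructs the controller. Section 5 proves stability and the matching lower bound. Section 6 computes the index, and Section 7 treats the overshoot. Section 8 gives an example, and Section 9 concludes.

## 2 Problem Statement

For $i=1,\dots,N$ and $x\in(0,1)$, the model of [1] is

$$\beta_iv_{i,tt}=\eta_i(v_{i,xx}+\theta_{i,x})-(K_{no}v)_i,\qquad \zeta_i\theta_{i,tt}=\alpha_i\theta_{i,xx}-\eta_i(v_{i,x}+\theta_i)-(K_{ta}\theta)_i. \tag{1}$$

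The constants $\beta_i,\eta_i,\zeta_i,\alpha_i$ are positive. The adhesives have stiffnesses $k^i_{no},k^i_{ta}\ge0$ and enter through the symmetric matrices defined by

$$v^\top K_{no}v=\sum_{i<N}k^i_{no}(v_i-v_{i+1})^2,\qquad \theta^\top K_{ta}\theta=\sum_{i<N}k^i_{ta}(h^i_1\theta_i+h^i_2\theta_{i+1})^2 .$$

The inputs are $v_{i,x}(1,t)$ and $\theta_{i,x}(1,t)$. At the tip,

$$v_{i,x}(0,t)=\kappa\,\theta_i(0,t)-\xi_{2i-1}v_{i,t}(0,t)-\xi_{2i}v_i(0,t),\qquad \theta_{i,x}(0,t)=0, \tag{2}$$

with real anti-damping $\xi_{2i-1}$, real anti-stiffness $\xi_{2i}$, and $\kappa=\pm1$. The condition in [1] is $\kappa=+1$. For $\kappa=-1$, condition (2) prescribes the shear force $\eta_i(v_{i,x}+\theta_i)$. We treat both signs.

Put $a_i=\sqrt{\beta_i/\eta_i}$, $b_i=\sqrt{\zeta_i/\alpha_i}$ and $\mu_i=\eta_i/\alpha_i$. Let $\tau_{\min}$ and $\tau_{\max}$ be the least and greatest of the travel times $a_i,b_i$, any of which may coincide. Layer $i$ is **critical** if $\xi_{2i-1}=a_i$. Assumption 1 of [1] says that no layer is critical.

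Write $a,b,\mu,\eta,\alpha$ for the corresponding diagonal matrices, and let $\xi_o=\operatorname{diag}(\xi_{2i-1})$ and $\xi_e=\operatorname{diag}(\xi_{2i})$. For $u=(v,\theta)$ the system becomes

$$u_{xx}=T^2u_{tt}+Fu_x+Vu, \tag{3}$$

$$u_x(0,t)=-\Xi u_t(0,t)+\Gamma u(0,t), \tag{4}$$

with input $U(t)=u_x(1,t)$. Here $T=\operatorname{diag}(a,b)$, $\Xi=\operatorname{diag}(\xi_o,0)$, and

$$F=\begin{bmatrix}0&-I\\ \mu&0\end{bmatrix},\qquad V=\begin{bmatrix}\eta^{-1}K_{no}&0\\0&\mu+\alpha^{-1}K_{ta}\end{bmatrix},\qquad \Gamma=\begin{bmatrix}-\xi_e&\kappa I\\0&0\end{bmatrix}.$$

The state is $z=(u,u_t)$. For $r\ge0$ let $\mathcal E^r=H^{1+r}(0,1)\times H^r(0,1)$, with norm $\|\cdot\|_r$, and write $\|\cdot\|=\|\cdot\|_0$. A **solution** on a time interval is a function $u\in C(H^1)\cap C^1(L^2)$ that satisfies (3) in distributions. A **trajectory** is a solution that also satisfies (4). Nothing is imposed at $x=1$, so a statement about all trajectories covers every input and every feedback law.

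We use three standard facts about (3). They follow from energy estimates for $Tu_t\pm u_x$, with $t$ or $x$ as the evolution variable, and from interpolation for non-integer $r$. Their constants do not involve $\Xi$ or $\Gamma$.

- **(F1)** For a solution, $u_t$ and $u_x$ have traces on every line $x=x_0$. Their $L^2$ norms over a time interval of length at most one are bounded by $C\sup\|z\|$ over that interval.
- **(F2)** The homogeneous Neumann problem is well posed in $\mathcal E^0$. So is the problem with zero initial state and $H^1_{loc}$ Dirichlet data vanishing at $t=0$. In both cases $\|z(t)\|$ is at most $C\mathrm e^{Ct}$ times the norm of the data up to time $t$.
- **(F3)** Cauchy data $(u,u_x)(0,\cdot)\in H^{1+r}(\mathbb R)\times H^r(\mathbb R)$ determine a unique solution on $\mathbb R$, and $\sup_t\|z(t)\|_r$ is at most $C_r$ times their norm. For every solution on $[t-\tau_{\max},t+\tau_{\max}]$, the $H^1\times L^2$ norm of the Cauchy data on that interval bounds $\|z(t)\|$ up to a constant. The value $u(x,t)$ depends only on the data within time $\tau_{\max}x$ of $t$.

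## 3 Controller Design

### 3.1 Wave decomposition and the index of the tip

We seek a matrix $\Lambda(s)=sT+R$ satisfying

$$\Lambda^2+F\Lambda=s^2T^2+V. \tag{5}$$

This is equivalent to $TR+RT+FT=(V-R^2-FR)/s$. The map $R\mapsto TR+RT$ is invertible because $T$ is positive definite. The implicit function theorem therefore gives a series with real coefficients,

$$\Lambda(s)=sT+\Lambda_0+\Lambda_1s^{-1}+\cdots,$$

which converges for large $|s|$. No difference of travel times is inverted, so equal speeds need no separate treatment.

Set $P(s)=-\Lambda(-s)$ and $M(s)=\Lambda(s)+F$. By (5),

$$P^2-FP=s^2T^2+V,\qquad (P+\Lambda)P=M(P+\Lambda). \tag{6}$$

Each of $\Lambda,P,M$ equals $sT+O(1)$ and so has Hermitian part $(\operatorname{Re}s)T+O(1)$. Hence, for $x\in[0,1]$ and large $|s|$, the matrices $\mathrm e^{-x\Lambda}$, $\mathrm e^{-xP}$, $\mathrm e^{-xM}$ are bounded on every right half-plane. They are $O(\mathrm e^{-x\tau_{\min}\operatorname{Re}s})$ when $\operatorname{Re}s\ge0$.

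Consider the Laplace-transformed equation

$$\hat u''=(s^2T^2+V)\hat u+F\hat u'-f. \tag{7}$$

Since $P+\Lambda=2sT+O(1)$ is invertible, its general solution for $f=0$ is

$$\hat u=\mathrm e^{-x\Lambda}A+\mathrm e^{-(1-x)P}B,\qquad A,B\in\mathbb C^{2N}. \tag{8}$$

For any $f$, the function $p=\hat u'+\Lambda\hat u$ satisfies $p'=Mp-f$. Thus

$$p(0)=\mathrm e^{-x_0M}p(x_0)+\int_0^{x_0}\mathrm e^{-xM}f\,dx. \tag{9}$$

**Definition.** The *tip matrix* is $L(s)=\Lambda(s)-s\Xi+\Gamma$. If $\det L\not\equiv0$, the *index* is the integer $d\ge0$ such that

$$L(s)^{-1}=L_*s^{d-1}+O(|s|^{d-2}),\qquad L_*\ne0 .$$

If $\det L\equiv0$, we set $d=\infty$.

Since $L(s)/s\to T-\Xi$, we have $d=0$ exactly when no layer is critical.

### 3.2 Boundary control law and main result

The control law has a state $w\in\mathbb R^{n_c}$ and uses only measurements at $x=1$:

$$U=-Tu_t(1,t)-D_cu(1,t)-C_cw,\qquad \dot w=A_cw+B_cu(1,t). \tag{10}$$

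The closed-loop operator on $\mathcal E^0\times\mathbb R^{n_c}$ is

$$\mathcal A(u_0,u_1,w)=\big(u_1,\ T^{-2}(u_0''-Fu_0'-Vu_0),\ A_cw+B_cu_0(1)\big).$$

Its domain consists of the elements of $\mathcal E^1\times\mathbb R^{n_c}$ that satisfy both boundary conditions.

We call $(z_0,w_0)$ **compatible** if it lies in $D(\mathcal A^d)$. This means that $z_0\in\mathcal E^d$ and that the formal time derivatives of orders $0,\dots,d-1$ satisfy the boundary conditions. For $d=0$ every state is compatible. For every finite $d$, the state $(z_0,0)$ is compatible whenever $z_0\in\mathcal E^d$ has compact support in $(0,1)$.

**Theorem 1.** *Consider (1)–(2) with arbitrary tip coefficients and index $d$.*

*(a) Suppose $d<\infty$. For every $\omega>0$ there are a controller (10) and a constant $C$ such that every compatible initial state has a unique closed-loop trajectory on $[0,\infty)$, and*

$$\|z(t)\|+|w(t)|\le C\mathrm e^{-\omega t}\big(\|z_0\|_d+|w_0|\big). \tag{11}$$

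*(b) Suppose $1\le d\le\infty$. For every $t_1>0$ there is a state $z_0$, compactly supported in $(0,1)$ and belonging to $\mathcal E^r$ for every $r<d$, that is not the initial state of any trajectory on $[0,t_1]$.*

The proof is in Section 5. By part (b), the conclusion of [1, Theorem 3] fails for every controller as soon as one layer is critical.

## 4 Controller Analysis

The controller will absorb waves at $x=1$ to an order that outweighs their amplification at the tip. Throughout this section $d<\infty$. Put $\mathbb C_\omega=\{\operatorname{Re}s\ge-\omega\}$ and $\gamma=\omega+1$.

### 4.1 High frequencies

**Lemma 1.** *Let $K(s)=\Lambda(s)+O(|s|^{-d})$. For $s\in\mathbb C_\omega$ with $|s|$ large, equation (7) with $f=0$ has exactly one solution $\hat q$ such that*

$$\hat q'(0)+(s\Xi-\Gamma)\hat q(0)=g_0,\qquad \hat q'(1)+K\hat q(1)=g_1 .$$

*It satisfies $|\hat q(0)|+|\hat q(1)|\le C|s|^{d-1}(|g_0|+|g_1|)$.*

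*Proof.* In the representation (8), the two conditions read

$$A=L^{-1}\big((P+s\Xi-\Gamma)\mathrm e^{-P}B-g_0\big), \tag{12}$$

$$(K-\Lambda)\mathrm e^{-\Lambda}A+(K+P)B=g_1 .$$

We have $(K-\Lambda)\mathrm e^{-\Lambda}L^{-1}=O(|s|^{-1})$. Substituting (12) into the second condition gives $(2sT+O(1))B=g_1+O(|s|^{-1})g_0$. This determines $B$, with $|B|\le C|s|^{-1}(|g_0|+|g_1|)$. Then (12) gives the bound on $A$. ∎

### 4.2 The remaining frequencies

Let $\Phi(x,s)$ be the matrix solution of (7) with $f=0$, $\Phi(0,s)=I$ and $\Phi_x(0,s)=\Gamma-s\Xi$. It is entire in $s$. Let $\mathcal R$ denote the real proper rational matrices without poles in $\mathbb C_\omega$. We use the following fact [14]: every real proper rational matrix can be written as $RQ^{-1}$, where $X_0Q+YR=I$ and $R,Q,X_0,Y\in\mathcal R$.

**Lemma 2.** *There are real rational matrices $K$ and $X$ such that:*

1. *$K-sT$ is proper and $K=\Lambda+O(|s|^{-d})$;*
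2. *$X$ and $X(K-sT)$ belong to $\mathcal R$, and $X(\infty)$ is invertible;*
3. *$\Delta(s)=X\Phi_x(1,s)+XK\Phi(1,s)$ is invertible at every $s\in\mathbb C_\omega$.*

*Proof.* Expand $\Lambda-sT$ in powers of $(s+\gamma)^{-1}$, keep the first $d$ terms, and add $sT$. This gives a rational matrix $K_0=\Lambda+O(|s|^{-d})$. Put

$$\Delta_0=\Phi_x(1)+K_0\Phi(1),\qquad G=(s+\gamma)^{-d}\Phi(1)\Delta_0^{-1}.$$

By Lemma 1 with $g_0=0$, the matrix $\Delta_0$ is invertible for large $s\in\mathbb C_\omega$, and $G=O(|s|^{-1})$ there. So $G$ has finitely many poles in $\mathbb C_\omega$. Write $G=G_u+G_s$, where $G_u$ is the sum of the principal parts at these poles.

Factor $G_u=RQ^{-1}$ as above. Since $R(\infty)=0$, the matrix $X_0(\infty)$ is invertible. The function $G_s$ is holomorphic on $\mathbb C_\omega$ and vanishes at infinity. Polynomials are dense in the disc algebra, so after a Möbius map we find $G_a\in\mathcal R$ with $G_a(\infty)=0$ and $\|Y(G_s-G_a)Q\|\le\frac12$ on $\mathbb C_\omega$. Define

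$$X=X_0-YG_a,\qquad K=K_0+(s+\gamma)^{-d}X^{-1}Y .$$

Properties 1 and 2 follow.

The matrix $W=(X+YG)Q=I+Y(G_s-G_a)Q$ is invertible on $\mathbb C_\omega$, and $\Delta=(X+YG)\Delta_0$. Hence

$$\Delta_0=QW^{-1}\Delta,\qquad (s+\gamma)^{-d}\Phi(1)=(R+G_sQ)W^{-1}\Delta .$$

These identities hold off a finite set, and by continuity on all of $\mathbb C_\omega$. If $\Delta(s)y=0$, they show that $\Phi(\cdot,s)y$ has zero Cauchy data at $x=1$. Thus $y=0$. ∎

We take (10) to be a minimal realization of $K-sT=D_c+C_c(s-A_c)^{-1}B_c$. By controllability there are polynomial matrices with $B_cQ_1+(s-A_c)Q_2=I$. Multiplying on the left by $XC_c(s-A_c)^{-1}$ and using property 2 gives

$$XC_c(s-A_c)^{-1}\in\mathcal R. \tag{13}$$

## 5 Stability of the Closed Loop and the Lower Bound

### 5.1 Two lemmas in the time domain

**Lemma 3.** *Let $u$ be a solution on $[0,2\tau_{\max}+2]$ that satisfies (4) for some matrices $\Xi,\Gamma$. There is a solution on $[0,\infty)$ with the same initial state that satisfies (4) and vanishes for $t\ge3\tau_{\max}+2$. Its state is bounded by $C(1+\|\Xi\|+\|\Gamma\|)\sup\|z\|$.*

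*Proof.* Extend $u(0,\cdot)$ evenly. Multiply it by a smooth cutoff that equals one on $[0,2\tau_{\max}+1]$ and is supported in $|t|<2\tau_{\max}+2$, and call the result $y$. By (F3), the solution with Cauchy data $(y,-\Xi\dot y+\Gamma y)$ agrees with $u$ for $\tau_{\max}\le t\le\tau_{\max}+1$ and vanishes for $t\ge3\tau_{\max}+2$. Switch to it at $t=\tau_{\max}$. The bound follows from (F1) and (F3). ∎

Apply Lemma 3 to the Neumann solution from (F2). This assigns to each initial state a *reference solution* $\bar u$ of (3), which vanishes for $t\ge3\tau_{\max}+2$ and is bounded by a constant times the norm of that state. In general it does not satisfy the beam's tip condition.

Let $Z(s)$ be a matrix that is meromorphic at infinity. Its inverse Laplace transform defines a causal operator $Z(\partial_t)$ on distributions supported in $t\ge0$. Products of symbols correspond to compositions. If $Z=O(|s|^m)$, then $Z(\partial_t)$ maps $H^r_{loc}(\mathbb R)$ continuously into $H^{r-m}_{loc}(\mathbb R)$ within this class of distributions.

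**Lemma 4.** *Let $g\in L^2(\mathbb R)$ vanish for $t<0$. There is a state $z_g$, linear in $g$ and independent of $\Xi$ and $\Gamma$, with the following properties.*

1. *$\|z_g\|_r\le C_r\|g\|_{H^r}$ for all $r\ge0$. If $g$ vanishes near $t=0$, then $z_g$ has compact support in $(0,1)$.*
2. *For every trajectory on $[0,t_1]$ starting from $z_g$, the trace $y=u(0,\cdot)$, extended by zero to $t<0$, satisfies*

$$L(\partial_t)y=g\qquad\text{for } t<t_0:=\min(t_1,\tau_{\min}/2). \tag{14}$$

*Proof.* Let $u^g$ be the solution with Cauchy data $(0,g)$. Let $z_g$ be its state at $t=0$, multiplied by a smooth function of $x$ that equals one on $[0,\frac12]$ and zero on $[\frac34,1]$. Property 1 follows from (F3).

For a trajectory $u$ from $z_g$, the solution $q=u-u^g$ has zero initial state on $[0,\frac12]$. Also $y(0)=0$, $q(0,\cdot)=y$, and $q_x(0,\cdot)=-\Xi\dot y+\Gamma y-g$.

Fix $0<t'<t_0$ and a smooth cutoff $\chi(t)$ that equals one on $[0,t']$ and vanishes near $t_1$. On $[0,\frac12]$, the transform of $\chi q$ satisfies (7), where $f$ is the transform of $T^2(2\dot\chi q_t+\ddot\chi q)$. Thus $\|f\|_{L^2}\le C\mathrm e^{-t'\operatorname{Re}s}$. By (F1), $|p(\frac12)|\le C|s|$.

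Formula (9) now gives $|p(0)|\le C|s|\mathrm e^{-t'\operatorname{Re}s}$ on a right half-plane. By the Paley–Wiener theorem, the inverse transform of $p(0)$ vanishes for $t<t'$. By causality it equals $L(\partial_t)y-g$ there. Let $t'\uparrow t_0$. ∎

### 5.2 Proof of Theorem 1(a)

Let $\mathcal H$ be the Hardy space of $\operatorname{Re}s>-\omega$. It consists of the transforms of functions in $\mathrm e^{-\omega t}L^2(0,\infty)$.

*The resolvent.* Let $\mathbf z=(u_0,u_1,w_0)\in\mathcal E^0\times\mathbb R^{n_c}$, with reference solution $\bar u$. For large $\operatorname{Re}s$, write the first component of a solution of $(s-\mathcal A)\hat{\mathbf z}=\mathbf z$ as $\widehat{\bar u}+\hat q$. The resolvent equation is then equivalent to (7) for $\hat q$ with $f=0$ and

$$\hat q'(0)+(s\Xi-\Gamma)\hat q(0)=g_0,\qquad X\hat q'(1)+XK\hat q(1)=g_1. \tag{15}$$

Here $-g_0$ is the transform of $(\bar u_x+\Xi\bar u_t-\Gamma\bar u)(0,\cdot)$, and

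$$-g_1=X\,\widehat{(\bar u_x+T\bar u_t)}(1)+X(K-sT)\,\widehat{\bar u}(1)+XC_c(s-A_c)^{-1}w_0 .$$

By (F1), Lemma 2 and (13), both $g_0$ and $g_1$ lie in $\mathcal H$, with norms at most $C\|\mathbf z\|$.

By property 3 of Lemma 2, problem (15) has a unique solution throughout $\mathbb C_\omega$, holomorphic in $s$. Lemma 1 bounds it for large $|s|$. Hence

$$\|(s+\gamma)^{1-d}\hat q(0)\|_{\mathcal H}+\|(s+\gamma)^{1-d}\hat q(1)\|_{\mathcal H}+\|(s+\gamma)^{-d}\hat q'(0)\|_{\mathcal H}\le C\|\mathbf z\|, \tag{16}$$

where the third term is bounded using the first condition in (15).

It follows that $(s+\gamma)^{-d}\hat q(0)$ and $(s+\gamma)^{-d}\hat q(1)$ are transforms of $H^1$ functions that vanish at $t=0$. Let $q_d$ be the solution from (F2) with these Dirichlet data. Its transform is $(s+\gamma)^{-d}\hat q$, because the Dirichlet problem for (7) is uniquely solvable for large $\operatorname{Re}s$. Extend $q_d$ by zero to $t<0$. By (16) and (F3), its state is bounded by $C\mathrm e^{-\omega t}\|\mathbf z\|$.

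*Existence and decay.* Let $\mathbf z_0=(z_0,w_0)$ be compatible, and apply the above to $\mathbf z=(\mathcal A+\gamma)^d\mathbf z_0$. The resolvent identity gives

$$(s-\mathcal A)^{-1}\mathbf z_0=\sum_{j<d}\frac{(\mathcal A+\gamma)^j\mathbf z_0}{(s+\gamma)^{j+1}}+\frac{(s-\mathcal A)^{-1}\mathbf z}{(s+\gamma)^d}.$$

With $[\cdot]_1$ denoting the first component, this shows that $[(s-\mathcal A)^{-1}\mathbf z_0]_1$ is the transform of

$$u=\sum_{j<d}\frac{t^j\mathrm e^{-\gamma t}}{j!}\big[(\mathcal A+\gamma)^j\mathbf z_0\big]_1+(\partial_t+\gamma)^{-d}\bar u+q_d .$$

Each term lies in $C(H^1)\cap C^1(L^2)$ and obeys the bound in (11). Define $w$ by (10). By injectivity of the Laplace transform, $(u,w)$ is a closed-loop trajectory with initial state $\mathbf z_0$.

Since $(C_c,A_c)$ is observable, $|w(t)|$ is bounded by a constant times the $L^2(t,t+1)$ norms of $u(1,\cdot)$ and $C_cw=-(u_x+Tu_t+D_cu)(1,\cdot)$. With (F1), this proves (11).

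*Uniqueness.* For a zero initial state, Lemma 4 with $g=0$ gives $L(\partial_t)y=0$ for $t<t_0$. Hence $u(0,t)=0$ there. At $x=1$, (10) gives $u_t^\top u_x\le C(|u(1,t)|^2+|w|^2)$. The energy inequality and Gronwall's lemma show that the state vanishes up to $t_0$, and we repeat the argument from that time. ∎

### 5.3 Proof of Theorem 1(b)

Let $t_0$ be as in (14), and suppose first that $d<\infty$. Choose a real vector $\mathbf e$ with $L_*\mathbf e\ne0$. Choose a scalar function $f$, compactly supported in $(0,t_0)$, that lies in $H^r$ for all $r<d$ but not in $H^d$. A smooth cutoff of $(t-t_0/2)_+^{d-1/2}$ will do.

Put $g=f\mathbf e$ and $z_0=z_g$. By Lemma 4, this state has the required support and regularity. Any trajectory from it satisfies

$$y=L^{-1}(\partial_t)g=f^{(d-1)}L_*\mathbf e+y_1\quad\text{on }(0,t_0).$$

The remainder $y_1$ comes from a symbol of order at most $d-2$ applied to $g\in H^{d-1}$, so $y_1\in H^1$. Therefore $y\notin H^1(0,t_0)$, which contradicts (F1).

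If $d=\infty$, there is a nonzero row $Z(s)$, meromorphic at infinity, with $ZL=0$. Choose a real $\mathbf e$ with $Z\mathbf e\not\equiv0$, and take $g=f\mathbf e$ with $0\ne f\in C_c^\infty(0,t_0)$. For any trajectory from $z_g$, (14) gives $(Z\mathbf e)(\partial_t)f=0$ for $t<t_0$. Applying the reciprocal symbol gives $f=0$, a contradiction. ∎

## 6 The Index of the $N$-layer Timoshenko Beam

Let $I_1$ be the set of critical layers with $\xi_{2i}\neq0$, and $I_2$ the set of critical layers with $\xi_{2i}=0$. Define the symmetric $N\times N$ matrix

$$S_{ij}=\frac{(K_{no})_{ij}}{a_i+a_j}+\delta_{ij}\,\frac{\eta_i\mu_ia_i\big(b_i+2\kappa(a_i+b_i)\big)}{2b_i(a_i+b_i)^2}. \tag{17}$$

**Theorem 2.**

*(a) Let $\kappa=\pm1$. If $I_2$ is empty, then $d=0$ when $I_1$ is empty and $d=1$ otherwise. If $I_2$ is nonempty and the principal submatrix $S_{I_2}$ is invertible, then $d=2$.*

*(b) For $\kappa=+1$, the matrix $S$ is positive definite. Hence (a) determines the index of every beam in the model of [1], and $d\le2$.*

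*(c) Let $\kappa=-1$ and $N\ge1$, and prescribe any $k^i_{ta}\ge0$ and $h^i_1,h^i_2$. There are positive $\beta_i,\eta_i,\zeta_i,\alpha_i,k^i_{no},\xi_{2i-1}$, with all $\xi_{2i}=0$, such that layer 1 is the only critical layer and $d=4N-2$.*

### 6.1 Proof of (a) and (b)

Comparing powers of $s$ in (5) gives

$$T\Lambda_0+\Lambda_0T=-FT,\qquad T\Lambda_1+\Lambda_1T=V-(\Lambda_0+F)\Lambda_0 .$$

Therefore

$$\Lambda_0=\begin{bmatrix}0&b(a+b)^{-1}\\-\mu a(a+b)^{-1}&0\end{bmatrix},\qquad (\Lambda_1^{vv})_{ij}=\frac{(K_{no})_{ij}}{\eta_i(a_i+a_j)}-\delta_{ij}\frac{\mu_ia_i}{2(a_i+b_i)^2}.$$

Up to $O(|s|^{-1})$, the blocks $L^{v\theta}$, $L^{\theta v}$ and $L^{\theta\theta}$ equal $b(a+b)^{-1}+\kappa I$, $-\mu a(a+b)^{-1}$ and $sb$. So the Schur complement $L_v=L^{vv}-L^{v\theta}(L^{\theta\theta})^{-1}L^{\theta v}$ satisfies

$$\eta L_v(s)=s\,\eta(a-\xi_o)-\eta\xi_e+S/s+O(|s|^{-2}). \tag{18}$$

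The matrices that perform this elimination are $I+O(|s|^{-1})$. Thus $\|L^{-1}\|\asymp\|L_v^{-1}\|$, where $\asymp$ means equality up to bounded factors.

Take $s>0$. Let $D$ be diagonal, with entries $s^{-1/2}$ on the noncritical layers, $1$ on $I_1$, and $s^{1/2}$ on $I_2$. By (18), $D\eta L_vD$ converges as $s\to\infty$ to a block diagonal matrix. Its three blocks are the restrictions of $\eta(a-\xi_o)$, $-\eta\xi_e$ and $S$ to these three sets. Under the hypotheses of (a) they are invertible. Hence $\|L_v^{-1}\|\asymp\|D\|^2$, which proves (a).

The first term of (17) is the matrix $\int_0^\infty\mathrm e^{-ax}K_{no}\mathrm e^{-ax}dx$, which is positive semidefinite. For $\kappa=+1$ the second term is positive definite. This proves (b). ∎

### 6.2 One critical layer

Suppose that layer $i$ is the only critical layer, and let $\mathbf e_i$ be the coordinate vector of $v_i$. Deleting the corresponding row and column of $L$ leaves $s$ times an invertible diagonal matrix, plus $O(1)$. All off-diagonal entries of $L$ are $O(1)$.

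Elimination therefore gives a scalar Schur complement $\ell(s)$, a row $\psi=\mathbf e_i^\top+O(|s|^{-1})$ and a column $\tilde\psi=\mathbf e_i+O(|s|^{-1})$. Both vectors have $v_i$-entry equal to one, and

$$\psi L=\ell\,\mathbf e_i^\top,\qquad L\tilde\psi=\ell\,\mathbf e_i,\qquad L^{-1}=\tilde\psi\psi/\ell+O(|s|^{-1}), \tag{19}$$

the last provided $\ell\not\equiv0$. The vectors $\psi,\tilde\psi$ and the remainder do not depend on $\xi_{2i-1}$. The index is finite exactly when $\ell\not\equiv0$, and then

$$\ell(s)=c\,s^{1-d}\big(1+O(|s|^{-1})\big),\qquad c\in\mathbb R\setminus\{0\}. \tag{20}$$

By (18), $c=-\xi_{2i}$ if $d=1$, and $c=S_{ii}/\eta_i$ if $d=2$.

### 6.3 Proof of (c)

We express $\ell$ as a stationary value. We then add the $2N$ fields one at a time, so that each of them except the last cancels one more Taylor coefficient.

*Step 1: a variational formula.* Let $\kappa=-1$ and $\xi_e=0$, and let layer 1 be the only critical layer. Take $s>0$ large, put $\delta=1/s$, and use $sx$ as the space variable. On $H^1(0,\infty)^{2N}$ consider the quadratic form

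$$\begin{aligned}\mathcal Q_\delta(u)={}&\sum_i\Big(\int_0^\infty\big[\eta_i(v_i'+\delta\theta_i)^2+\eta_ia_i^2v_i^2+\alpha_i(\theta_i'^2+b_i^2\theta_i^2)\big]-\eta_i\xi_{2i-1}v_i(0)^2\Big)\\&+\delta^2\int_0^\infty\big(v^\top K_{no}v+\theta^\top K_{ta}\theta\big).\end{aligned}$$

List the fields as $(\varphi_0,\dots,\varphi_{2N-1})=(v_1,\theta_1,\dots,v_N,\theta_N)$. At $\delta=0$ they decouple. Let $\mathsf A_j$ be the operator of the resulting form in $\varphi_j$.

For odd $j$, $\mathsf A_j$ is positive definite. For $j=2i-2$, the splitting $H^1=H^1_0\oplus\mathbb R\,\mathrm e^{-a_ix}$ is orthogonal for the form, whose value on $\mathrm e^{-a_ix}$ is $\eta_i(a_i-\xi_{2i-1})$. So $\mathsf A_j$ is invertible for $i\ge2$, and for $0\neq f\in L^2$,

$$\langle f,\mathsf A_j^{-1}f\rangle=\frac1{\eta_i}\Big(J+\frac{\hat f(a_i)^2}{a_i-\xi_{2i-1}}\Big). \tag{21}$$

Here $\hat f(a_i)=\int_0^\infty\mathrm e^{-a_ix}f\,dx$, and $J=\langle f,(a_i^2-\partial_x^2)^{-1}f\rangle>0$ is computed with a Dirichlet condition at zero.

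Let $E_m(\delta)$ be the stationary value of $\mathcal Q_\delta$ subject to $\varphi_0(0)=1$ and $\varphi_j=0$ for $j>m$. The form $\mathcal Q_0$ is invertible on the admissible variations. For small $\delta$, the stationary point $u^m$ is therefore unique and analytic in $\delta$. The symmetry $(\delta,\theta)\mapsto(-\delta,-\theta)$ shows that $E_m$ is even.

For $m=2N-1$, return to the original variable $x$. The stationary point is a decaying solution of (7) with $f=0$, so it equals $\mathrm e^{-x\Lambda}u(0)$. It satisfies every tip condition except the one for $v_1$. Integration by parts gives $Lu(0)=(sE_{2N-1}/\eta_1)\mathbf e_1$. Multiplying by $\psi$ yields

$$\ell(s)=sE_{2N-1}(1/s)/\eta_1 .$$

Thus $d$ is the order of vanishing of $E_{2N-1}$ at zero.

*Step 2: the effect of one more field.* Every term of $\mathcal Q_\delta$ that couples distinct fields $\varphi_j$ and $\varphi_k$ carries the factor $\delta^{|j-k|}$. Induction on the Taylor coefficients in the stationarity equations therefore gives

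$$u^m_j=\delta^j\big(\bar\varphi_j+O(\delta)\big),\qquad j\le m .$$

Here $\bar\varphi_0=\mathrm e^{-a_1x}$ and $\bar\varphi_j=-\mathsf A_j^{-1}f_j$ for $j\ge1$, with

$$f_{2i-2}=-k_{no}^{i-1}\bar\varphi_{2i-4},\qquad f_{2i-1}=\eta_i\bar\varphi_{2i-2}'+\varkappa_i\bar\varphi_{2i-3}.$$

We have written $\varkappa_i=k_{ta}^{i-1}h_1^{i-1}h_2^{i-1}$; this term is absent for $i=1$.

Use $\mathcal Q_\delta(\cdot,\cdot)$ for the associated bilinear form. Stationarity of $u^m$ gives $E_m=\mathcal Q_\delta(u^m,u^{m-1})$, so

$$E_m-E_{m-1}=\mathcal Q_\delta(u^m-u^{m-1},u^{m-1}).$$

By stationarity of $u^{m-1}$, only the $\varphi_m$ component of $u^m-u^{m-1}$ contributes. Its contribution is $\delta^{2m}\langle\bar\varphi_m,f_m\rangle+O(\delta^{2m+1})$. Since both values are even,

$$E_m=E_{m-1}-\delta^{2m}\langle f_m,\mathsf A_m^{-1}f_m\rangle+O(\delta^{2m+2}). \tag{22}$$

*Step 3: choice of the parameters.* We arrange inductively that $E_m=O(\delta^{2m+2})$ and $\bar\varphi_m\ne0$ for $m\le2N-2$. Choose all $b_i>0$ and $a_1,\eta_1>0$ freely, and set $\xi_1=a_1$. Then $E_0=O(\delta^2)$ and $f_1\ne0$.

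Suppose that $E_{m-1}=c_m\delta^{2m}+O(\delta^{2m+2})$. By (22), we need

$$\langle f_m,\mathsf A_m^{-1}f_m\rangle=c_m. \tag{23}$$

*Case $m=2i-1$ with $i<N$.* The stiffness $k^i_{no}$ is still free, since it enters none of the earlier conditions or profiles. Differentiating the stationary value gives

$$\frac{\partial E_{m-1}}{\partial k^i_{no}}=\delta^2\int_0^\infty v_i^2=\delta^{2m}\big(\|\bar\varphi_{m-1}\|_{L^2}^2+O(\delta)\big).$$

So $c_m$ is affine in $k^i_{no}$ with positive slope. Choose $k^i_{no}>0$ with $c_m>0$. We have $f_m\ne0$, by the initial choice for $i=1$ and by the next case for $i\ge2$. The left side of (23) is then a positive constant divided by $\alpha_i$, while $c_m$ does not involve $\alpha_i$. Hence some $\alpha_i>0$ solves (23).

*Case $m=2i-2$ with $i\ge2$.* Here $f_m\ne0$, and neither $f_m$ nor $c_m$ involves $a_i$, $\eta_i$ or $\xi_{2i-1}$. Choose $a_i>0$ such that

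$$\hat f_m(a_i)\ne0,\qquad f_m'\ne\varkappa_i(a_i^2-\partial_x^2)\bar\varphi_{m-1}.$$

The first condition excludes a discrete set of values. The second excludes at most one, because $f_m'\ne0$. The second also guarantees $f_{m+1}\ne0$, since

$$(a_i^2-\partial_x^2)f_{m+1}=-f_m'+\varkappa_i(a_i^2-\partial_x^2)\bar\varphi_{m-1}.$$

Take $\eta_i>0$ so small that $\eta_ic_m<J$. By (21), equation (23) holds for

$$\xi_{2i-1}=a_i+\frac{\hat f_m(a_i)^2}{J-\eta_ic_m}>a_i .$$

In particular, layer $i$ is not critical.

Finally, for $m=2N-1$, choose $\alpha_N>0$ so that (23) fails. This is possible because $f_m\neq0$. Then $E_{2N-1}$ vanishes to order exactly $4N-2$. Set $\beta_i=\eta_ia_i^2$ and $\zeta_i=\alpha_ib_i^2$. ∎

## 7 Least Overshoot near the Critical Value

Fix $\omega>0$ and a beam whose only critical layer is $i$ and whose index $d$ is finite. Replace its critical coefficient by $\xi_{2i-1}=a_i-\varepsilon$ with $\varepsilon\neq0$, so that no layer is critical.

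Let $C_*(\varepsilon)$ be the infimum of the constants $C$ for which every $z_0\in\mathcal E^0$ starts some trajectory with $\|z(t)\|\le C\mathrm e^{-\omega t}\|z_0\|$ for all $t\ge0$. This is a lower bound for the overshoot of every feedback law. In particular, the constants of [1, Theorem 3] satisfy $C_1\ge C_*^2$ when $C_2=2\omega$.

For each distinct eigenvalue $\tau$ of $T$, let $\Pi_\tau(s)$ be the spectral projection of $M(s)/s$ for its eigenvalues near $\tau$. It is holomorphic at infinity. Define

$$\tau_*=\min\{\tau:\ \psi\Pi_\tau\not\equiv0\}.$$

Since $\psi\Pi_{a_i}\to\mathbf e_i^\top$, we have $\tau_{\min}\le\tau_*\le a_i$.

**Theorem 3.** *In this setting, with $c$ as in (20), the following hold as $\varepsilon\to0$.*

*(a) If $\varepsilon c>0$ and $d=1$, then $C_*(\varepsilon)\asymp|\varepsilon|^{-1}$.*

*(b) If $\varepsilon c>0$ and $d=2$, then $C_*(\varepsilon)\asymp|\varepsilon|^{-3/2}$.*

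*(c) If $\varepsilon c<0$ or $d\ge3$, then*

$$\log C_*(\varepsilon)=\tau_*\lambda(\varepsilon)+O\big(\log(1/|\varepsilon|)\big),\qquad \lambda(\varepsilon)=\begin{cases}|c/\varepsilon|^{1/d},&\varepsilon c<0,\\ |c/\varepsilon|^{1/d}\cos(\pi/d),&\varepsilon c>0.\end{cases}$$

*Proof.* All constants below are independent of small $\varepsilon$. The perturbed tip matrix $L_\varepsilon$ satisfies (19) with $\ell_\varepsilon=\ell+\varepsilon s$.

By (20), we can write $\ell(s)/s=c\,\sigma(s)^{-d}$, where $\sigma(s)=s+O(1)$ is holomorphic and injective for large $|s|$. Let $\rho_1,\dots,\rho_d$ be the roots of $\rho^d=-c/\varepsilon$. Then

$$\frac{s}{\ell_\varepsilon(s)}=\frac1\varepsilon\prod_{j=1}^d\frac{\sigma(s)}{\sigma(s)-\rho_j}. \tag{24}$$

Fix $\gamma_0$ so large that all expansions converge and $\operatorname{Re}\sigma\ge1$ on $\operatorname{Re}s\ge\gamma_0$. In cases (a) and (b), $\ell_\varepsilon$ has no zero in this half-plane. In case (c), its zeros there are simple. They are the points $s_j=\rho_j+O(1)$ with $\operatorname{Re}\rho_j>0$, and their largest real part is $\lambda(\varepsilon)+O(1)$.

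The projections $\Pi_\tau$ are bounded, commute with $M$, and satisfy $(M-s\tau)\Pi_\tau=O(1)$. Hence $|\psi\mathrm e^{-M}|\asymp\sum_\tau\mathrm e^{-\tau\operatorname{Re}s}|\psi\Pi_\tau|$. For large $|s|$ with $\operatorname{Re}s\ge0$, this gives

$$|s|^{-C}\mathrm e^{-\tau_*\operatorname{Re}s}\le|\psi\mathrm e^{-M}|\le C\mathrm e^{-\tau_*\operatorname{Re}s}. \tag{25}$$

*Lower bounds in (a) and (b).* Let $t_0=\tau_{\min}/2$ and $f\in C_c^\infty(0,t_0)$. Apply Lemma 4 with $g=\ell_\varepsilon(\partial_t)f\,\mathbf e_i$ on $(0,t_0)$ and $g=0$ elsewhere. By (14) and (19), every trajectory from $z_g$ has $y=\tilde\psi(\partial_t)f$ on $(0,t_0)$. In particular, $v_i(0,t)=f(t)$ there. By (F1),

$$\|\dot f\|_{L^2}\le C\,C_*(\varepsilon)\,\|\ell_\varepsilon(\partial_t)f\|_{L^2(0,t_0)} .$$

Fix $0\ne\chi\in C_c^\infty(0,t_0)$ and put $f_0=\chi(t)\cos\nu t$.

In case (a), the last norm is at most $|\varepsilon|\|\dot f\|_{L^2}+C\|f\|_{L^2}$. Take $f=f_0$ and let $\nu\to\infty$.

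In case (b), take $\nu^2=c/\varepsilon$ and $f=\ddot f_0$. Since $s^2\ell(s)=cs+O(1)$,

$$\ell_\varepsilon(\partial_t)f=\varepsilon\,\partial_t(\ddot f_0+\nu^2f_0)+O(1)=O(1)\quad\text{in }L^2(0,t_0).$$

On the other hand, $\|\dot f\|_{L^2}\asymp\nu^3\asymp|\varepsilon|^{-3/2}$.

*Lower bound in (c).* Let $s$ be a zero $s_j$ of largest real part. Take $u_0=0$ and $u_1=\mathbf e_i\mathbf 1_{[0,|s|^{-2}]}$, so that $\|z_0\|=|s|^{-1}$. Consider a trajectory with overshoot at most $2C_*$.

Its transform satisfies (7) with $f=T^2u_1$. The tip condition gives $p(0)=L_\varepsilon\hat u(0)$, and (F1) gives $|p(1)|\le C|s|C_*\|z_0\|=C\,C_*$. Since $\psi L_\varepsilon=0$ at $s$, formula (9) yields

$$|\psi\mathrm e^{-M}p(1)|=\Big|\psi\int_0^1\mathrm e^{-xM}T^2u_1\,dx\Big|=a_i^2|s|^{-2}(1+o(1)).$$

By (25), $C_*\ge C^{-1}|s|^{-2}\mathrm e^{\tau_*\operatorname{Re}s}$.

*Upper bounds.* Let $\mathcal H_0$ be the Hardy space of $\operatorname{Re}s>\gamma_0$. Given $\|z_0\|=1$, take $\bar u$ and $g_0$ as in Section 5.2, for the perturbed tip. Then $g_0$ is bounded both in $\mathcal H_0$ and pointwise on this half-plane.

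Choose $B(s)$ with $sB\in\mathcal H_0$, and define $A$ by (12) for the perturbed tip. Suppose that $sA\in\mathcal H_0$. By (F2), the function (8) is then the transform of a solution $q$ with zero initial state, and $\bar u+\operatorname{Re}q$ is a trajectory. Lemma 3 brings it to rest in a fixed time. The resulting overshoot is at most

$$C\big(1+\|sA\|_{\mathcal H_0}+\|sB\|_{\mathcal H_0}\big). \tag{26}$$

In cases (a) and (b), take $B=0$. In (a) we have $\rho_1<0$, so the factor in (24) has modulus at most one. In (b) the two roots are imaginary and conjugate. One factor then has modulus at most one, and the other at most $1+|\rho_1|$. By (19), the quantity (26) is $O(|\varepsilon|^{-1})$ and $O(|\varepsilon|^{-3/2})$, respectively.

In case (c) we use $B$ to cancel the poles of $A$. At $s_j$ we have $\psi(P+s\Xi-\Gamma)=\psi(P+\Lambda)$. By (6) and (19), the pole at $s_j$ disappears if

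$$\psi\mathrm e^{-M}(P+\Lambda)B=\psi g_0\quad\text{at }s_j .$$

By (25), this equation has a solution $B_j$ with $|B_j|\le|\varepsilon|^{-C}\mathrm e^{\tau_*\lambda(\varepsilon)}$. Put

$$B(s)=\sum_jB_j\Big(\frac{s_j}{s}\Big)^{d+1}\prod_{k\ne j}\frac{s-s_k}{s_j-s_k}.$$

There are at most $d$ nodes, and their moduli and mutual distances are of order $|\varepsilon|^{-1/d}$. So $\|sB\|_{\mathcal H_0}\le|\varepsilon|^{-C}\mathrm e^{\tau_*\lambda(\varepsilon)}$, with a larger $C$.

Now $sA$ is holomorphic, and $sL_\varepsilon^{-1}$ is bounded away from the $s_j$ for fixed $\varepsilon$. Thus $sA\in\mathcal H_0$, and its norm can be computed on the line $\operatorname{Re}s=\gamma_0$. On that line $|\sigma-\rho_j|\ge1$ for all $j$, so (24) is bounded by a power of $1/|\varepsilon|$. Hence (26) is at most $|\varepsilon|^{-C}\mathrm e^{\tau_*\lambda(\varepsilon)}$. ∎

## 8 Example

Consider the two-layer beam simulated in [1]. It has $\kappa=+1$, $\beta_2=\zeta_2=2$, all other material constants equal to one, $\xi_3=-1$ and $\xi_4=1$. Set $\xi_1=1-\varepsilon$. Since $a_1=\tau_{\min}=1$, we have $\tau_*=1$. Formula (17) gives $S_{11}=\frac12+\frac58=\frac98$. Theorems 2 and 3 yield the following.

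| Anti-stiffness | Index at $\varepsilon=0$ | $\varepsilon\downarrow0$ | $\varepsilon\uparrow0$ |
|---|---|---|---|
| $\xi_2=1$, as in [1] | $1$ | $\log C_*\sim1/\varepsilon$ | $C_*\asymp\lvert\varepsilon\rvert^{-1}$ |
| $\xi_2=0$ | $2$ | $C_*\asymp\varepsilon^{-3/2}$ | $\log C_*\sim3/\sqrt{8\lvert\varepsilon\rvert}$ |

With the anti-stiffness used in [1], an anti-damping slightly below the critical value thus forces an exponentially larger overshoot than one slightly above it.

For $\kappa=-1$ and $\xi_2=0$, the same layers give $S_{11}=\frac12k^1_{no}-\frac38$. The index is then $2$ unless $k^1_{no}=\frac34$, where it is at least $3$. This is the first cancellation in the proof of Theorem 2(c).

## 9 Concluding Remarks

The restriction on the anti-damping in [1] is necessary for stabilization in the energy space. Without it, the model of [1] remains rapidly stabilizable for compatible initial states with one or two more derivatives, and these numbers are optimal. A single finite-dimensional controller at the actuated end achieves each prescribed rate. With the shear-force tip condition, no fixed number of extra derivatives suffices for all $N$.

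Some questions remain open. For $\kappa=-1$ we have not determined the largest index of an $N$-layer beam, nor whether $d=\infty$ occurs; Theorem 1 covers either outcome. The upper bounds in Theorem 3 use open-loop inputs, and we do not claim that the controller (10) attains them. The overshoot when several layers approach their critical values together is not treated here.
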